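# Completeness of Planning with Primary Effects: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner can narrow its search by inserting an operator only for one of its designated primary effects. The main theorem of Fink and Yang (1997) states that the completeness of this restriction, and the increase in plan cost that it causes, can be determined by examining one operator at a time.

We show that both parts of that theorem are false as printed, so it has no proof at its stated strength. The counterexamples use three atoms and at most three operators.

We then correct the theorem by testing every subset of an operator's side-effect goal, and prove both original conclusions with one lemma and one induction. The corrected conditions are necessary as well as sufficient, for the cost bound as well as for completeness.

## 1 Introduction

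An operator usually has several effects, and only some of them are good reasons for using it. Planners such as STRIPS [Fikes and Nilsson, 1971] and ABTWEAK [Yang *et al.*, 1996] exploit this fact by marking some effects as *primary*. A poor marking can put solvable problems out of reach or force expensive solutions.

Fink and Yang proposed a local condition for recognizing safe markings [Fink and Yang, 1997, Theorem 2]. It requires that the side effects of each operator be obtainable by a *replacing plan*, in which every operator is used for a primary effect. Related replacement conditions have been used to remove redundant operators [Haslum and Jonsson, 2000] and to exchange primitive actions for macro-actions [Chrpa *et al.*, 2015].

We first illustrate what the condition overlooks (Section 1.1) and then summarize the correction (Section 1.2).

### 1.1 Motivating Example

**Example 1**
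Suppose that we own one log, which we may burn in a stove or in a fireplace. Either choice produces heat, light, and ash. The primary effect of the stove is heat, and that of the fireplace is light.

Each operator replaces the other. To obtain the side effects of the stove, light and ash, we may use the fireplace for its light. To obtain the side effects of the fireplace, heat and ash, we may use the stove for its heat. If we want *only* ash, however, we may use neither. Asking for less has removed our reason for using the operator. □

### 1.2 Overview of the Results

First, we turn Example 1 into counterexamples to both parts of the published theorem. We therefore do not prove that theorem verbatim.

Second, we make one change to its hypothesis: a replacing plan must exist for every *subset* of the side-effect goal. We derive both published conclusions from this hypothesis, for partial-order plans and with no added restriction on the domain. Each conclusion in turn implies its hypothesis, so no weaker hypothesis would suffice.

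The original argument rewrites a plan in place, and must keep the plan justified through every rewrite. We instead use induction over all goals at once, and only ever concatenate two plans. The same few lines give completeness and the cost bound.

The idea of replacing operators one at a time, from last to first, is due to Fink and Yang. Our lemma is an application of goal regression [Waldinger, 1977], and the set that it constructs is essentially a kernel of a triangle table [Fikes *et al.*, 1972]. Passing from a cost ratio for single steps to the same ratio for paths is familiar from graph spanners [Peleg and Schäffer, 1989].

We know of no earlier correction of the theorem. Our claims concern the 1997 article; we have not compared the formulations in [Fink and Yang, 1993; Fink, 2002].

### 1.3 Outline of the Article

Section 2 gives the definitions. Section 3 contains the counterexamples, the corrected theorem, and its proof. Section 4, which the proof does not need, asks when fewer tests suffice. Section 5 concludes.

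## 2 Using Primary Effects in Planning

We recall the planning model of Fink and Yang (Section 2.1) and their notions of justified and replacing plans (Sections 2.2 and 2.3).

### 2.1 Planning Domains

A *state* is a consistent set of literals. An *operator* $\alpha$ has a set of preconditions, a consistent set of effects $\mathit{Eff}(\alpha)$, and a positive cost. An operator with variables stands for its ground instances. We say that $\alpha$ *touches* a literal $l$ if $l$ or $\neg l$ is an effect of $\alpha$.

The operator is *applicable* in a state $S$ that includes its preconditions, and then produces the state

$$S\oplus\alpha=\mathit{Eff}(\alpha)\cup\{l\in S:\alpha\text{ does not touch }l\}.$$

A *problem* $(S,G)$ consists of an initial state and a set of goal literals. Initial states may range over all states, or over any family closed under the application of operators. Goals are unrestricted.

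A *plan* is a finite, partially ordered set of operator occurrences, and its *cost* is the sum of their costs. It *solves* $(S,G)$ if, in every linearization, the operators are applicable in turn from $S$ and the final state includes $G$. We write $PQ$ for the plan obtained by ordering all of $P$ before all of $Q$.

We regard $G$ as the preconditions of a dummy last operator $\alpha_{\text{goal}}$, which has no effects and does not count toward size or cost. Note that, in a linearization, the last earlier operator touching a precondition determines whether it holds. If there is no such operator, the precondition holds exactly when it belongs to $S$.

### 2.2 Primary-Effect Justified Plans

Every operator has a chosen set of *primary effects*, $\mathit{Prim}(\alpha)\subseteq\mathit{Eff}(\alpha)$. Its remaining effects are *side effects*.

**Definition 1** *An operator $\alpha$ in a plan is* justified *if some $l\in\mathit{Prim}(\alpha)$ is a precondition of an operator $\beta$, possibly $\alpha_{\text{goal}}$, such that*

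1. *$\alpha$ is ordered before $\beta$, and*
2. *no operator ordered after $\alpha$ and before $\beta$ touches $l$.*

*A plan is* justified *if all its operators, other than $\alpha_{\text{goal}}$, are justified.*

In particular, the empty plan is justified. Observe that justification depends on the goal.

A selection of primary effects is *complete* if every solvable problem has a justified solution. This is the property addressed by the proof of Fink and Yang's Theorem 2. Whether a particular planner finds such a solution is a separate question, and we neither use nor assert their Theorem 1 on that subject.

The *cost increase* of a problem is the cost of a cheapest justified solution divided by the cost of a cheapest solution. We disregard problems solved by the empty plan when taking this ratio.

### 2.3 Replacing Plans

The *side-effect goal* of an operator $\alpha$ applicable in $S$ consists of the side effects of $\alpha$ and the literals of $S$ that it does not touch:

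$$H(S,\alpha)=(S\oplus\alpha)-\mathit{Prim}(\alpha).$$

**Definition 2** *A* test *for $\alpha$ is a problem $(S,G)$ such that $\alpha$ is applicable in $S$ and $G\subseteq H(S,\alpha)$. The test is* full *if $G=H(S,\alpha)$. A* replacing plan *for a test is a justified solution of it.*

Fink and Yang consider only full tests. In this terminology, their theorem makes two claims:

- A selection is complete if and only if every full test has a replacing plan.
- Suppose that the ratio of the cost of a cheapest replacing plan to $\mathit{cost}(\alpha)$ has a finite maximum $C_{\max}$ over all operators $\alpha$ and their full tests. Then no cost increase exceeds $\max(1,C_{\max})$.

## 3 Completeness and Cost Increase

We refute these two claims (Section 3.1), show how to concatenate justified plans (Section 3.2), and prove the corrected theorem (Section 3.3).

### 3.1 Full Tests Are Not Enough

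**Proposition 1** *There is an incomplete selection in which every full test has a replacing plan and $C_{\max}=1$. For every $M>1$, there is also a complete selection with $C_{\max}=1$ in which some problem has cost increase $M$.*

**Proof** We use the atoms $p,q,g$, the state $S_0=\{\neg p,\neg q,\neg g\}$, and the operators in Table 1.

| Operator | Preconditions | Effects | Primary effect | Cost | Side-effect goal | Replacing plan |
|---|---|---|---|---|---|---|
| $a$ | $S_0$ | $p,q,g$ | $p$ | $1$ | $\{q,g\}$ | $(b)$ |
| $b$ | $S_0$ | $p,q,g$ | $q$ | $1$ | $\{p,g\}$ | $(a)$ |
| $c$ | $S_0$ | $p,q,g$ | $g$ | $M$ | $\{p,q\}$ | $(a)$ |

Table 1: The operators of the counterexamples.

The operators apply only in $S_0$, so every solution has at most one operator. The last column gives a cheapest replacing plan for each full test. Thus $C_{\max}=1$ for both the library $\{a,b\}$ and the library $\{a,b,c\}$.

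The plans $(a)$ and $(b)$ solve $(S_0,\{g\})$ at cost 1, but neither is justified for this goal. With the library $\{a,b\}$, the problem has no justified solution. With $\{a,b,c\}$, its only justified solution is $(c)$, at cost $M$.

The second selection is complete. A solvable problem that the empty plan does not solve has initial state $S_0$ and a nonempty goal within $\{p,q,g\}$. Any operator whose primary effect lies in that goal gives a justified solution. □

The example locates the gap in the published proof. A replacing plan is justified for the whole side-effect goal, but the plan into which it is substituted may need only part of that goal. Here the proof replaces the unjustified $a$ by $b$, which is then also unjustified. Repeating the substitution brings back $a$.

Our $H(S,\alpha)$ follows Fink and Yang's verbal definition and examples. Their displayed formula writes the unchanged literals as $S-\mathit{Eff}(\alpha)$. Reading this as a plain set difference does not save the theorem: every side-effect goal of the complete library $\{a,b,c\}$ would then be contradictory.

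### 3.2 Concatenating Justified Plans

To avoid the gap, we ask the first part of a plan for exactly the literals that the second part takes from its initial state.

**Lemma 1** *Let $Q$ be a justified solution of $(T,G)$. There is a set $G'\subseteq T$ such that, whenever $P$ is a justified solution of a problem $(S,G')$, the plan $PQ$ is a justified solution of $(S,G)$.*

**Proof** We count the dummy operator for $G$ as part of $Q$. Put $l$ into $G'$ if $l$ is a precondition of an operator $\beta$ of $Q$ and, in some linearization of $Q$, no operator before $\beta$ touches $l$. Since $Q$ solves $(T,G)$, we have $G'\subseteq T$.

A linearization of $PQ$ first executes $P$ and reaches a state that includes $G'$. If a precondition in $Q$ is touched by an earlier operator of $Q$, it holds just as it did in $Q$ alone. Otherwise it belongs to $G'$, and still holds when needed. Thus $PQ$ solves $(S,G)$.

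Concatenation puts nothing new between two operators of $P$, or between two operators of $Q$. It remains to consider an operator $\alpha$ of $P$ that was justified by a goal literal $l\in G'$. Let $\beta$ be an operator that put $l$ into $G'$. No operator of $P$ ordered after $\alpha$ touches $l$, and no operator of $Q$ ordered before $\beta$ touches $l$. Hence $l$ and $\beta$ justify $\alpha$ in $PQ$. □

### 3.3 Condition for Completeness

**Theorem 1**

**Completeness:** *A selection of primary effects is complete if and only if every test has a replacing plan.*

**Cost increase:** *For every $C\ge1$, the following statements are equivalent.*

1. *Whenever a problem has a solution $\Pi$, it has a justified solution of cost at most $C\cdot\mathit{cost}(\Pi)$.*
2. *Every test for every operator $\alpha$ has a replacing plan of cost at most $C\cdot\mathit{cost}(\alpha)$.*

**Proof** We prove the second part. Deleting every mention of cost gives a proof of the first.

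The plan $(\alpha)$ solves every test for $\alpha$, so statement 1 implies statement 2.

For the converse, let $\Pi$ solve $(S,G)$. We may take $\Pi$ to be totally ordered, and we use induction on its size, for all goals at once. If $\Pi$ is empty, it is justified. Otherwise write $\Pi=\Pi'(\alpha)$, and let $T$ be the state that $\Pi'$ produces from $S$, so that $G\subseteq T\oplus\alpha$.

The problem $(T,G)$ has a justified solution $Q$ of cost at most $C\cdot\mathit{cost}(\alpha)$. Indeed, if $G$ contains a primary effect of $\alpha$, we take $Q=(\alpha)$. If it does not, then $(T,G)$ is a test for $\alpha$, and statement 2 supplies $Q$.

Let $G'\subseteq T$ be the set given by Lemma 1. The shorter plan $\Pi'$ solves $(S,G')$, so by induction this problem has a justified solution $P$ of cost at most $C\cdot\mathit{cost}(\Pi')$. Then $PQ$ is a justified solution of $(S,G)$, of cost at most $C\cdot\mathit{cost}(\Pi)$. □

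To recover the published form of the bound, define $C_{\max}$ over all tests instead of full tests, and take $C=\max(1,C_{\max})$. No cost increase exceeds this value, and by the equivalence no smaller $C\ge 1$ has that property.

Concatenation preserves total orders, so the theorem also holds if only total-order plans are admitted.

## 4 Reducing the Number of Tests

The corrected condition involves more tests than the published one. We show that testing small subsets is not enough (Section 4.1), and then give a case in which the full test alone is enough (Section 4.2).

### 4.1 Subsets of Every Size Matter

**Proposition 2** *For every $k\ge1$, there is an incomplete selection in which every full test, and every test whose goal does not have exactly $k$ literals, has a replacing plan.*

**Proof** We use the atoms $p,q,g_1,\dots,g_k$. Every operator requires all atoms to be false. The operators $a$ and $b$ make all atoms true, with primary effects $p$ and $q$, respectively. For each $i$, an operator $c_i$ makes all atoms except $g_i$ true, and all its effects are primary.

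The empty plan solves the tests for $c_i$ and all tests with an empty goal. Consider any other test for $a$ or $b$, with goal $G$. If $p\in G$, then $(a)$ is a replacing plan. If $q\in G$, then $(b)$ is one. If $g_i\notin G$ for some $i$, then $(c_i)$ is one.

The only remaining goal is $\{g_1,\dots,g_k\}$, which is not the goal of a full test. Since solutions have at most one operator, its only solutions from the all-false state are $(a)$ and $(b)$. Neither is justified. □

### 4.2 When the Full Test Suffices

The replacing plans in Table 1 themselves rely on side effects. We can restore the published guarantees by forbidding this.

We call a total-order solution *primary-supported* if, for every precondition $l$ of every operator, including $\alpha_{\text{goal}}$, the last earlier operator touching $l$, if any, has $l$ as a primary effect. The following proof uses the removal of unjustified operators studied in [Fink and Yang, 1992].

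**Corollary 1** *If every full test has a primary-supported solution, then the selection is complete. If these solutions cost at most $C\cdot\mathit{cost}(\alpha)$ for each operator $\alpha$, where $C\ge1$, then no cost increase exceeds $C$.*

**Proof** A primary-supported solution of $(S,H(S,\alpha))$ is also a primary-supported solution of every test $(S,G)$ for $\alpha$. In such a solution, an operator that is the last to touch a precondition before it is needed is justified. Deleting an unjustified operator therefore leaves each remaining precondition with the same last touching operator, or with none as before. The result is again a primary-supported solution of $(S,G)$.

Repeated deletion ends in a replacing plan of no greater cost, and Theorem 1 applies. □

## 5 Conclusions

**Counterexample**
Replacing plans for full side-effect goals guarantee neither completeness nor any bound on the cost increase. The learning algorithm of Fink and Yang samples only full tests, so passing its tests does not by itself certify a selection.

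**Corrected theorem**
Once subsets of the side-effect goal are included, one-operator tests characterize both completeness and the cost bound exactly. The proof consists of a regression lemma and an induction on plan size. Full tests remain sufficient if their solutions are required to be primary-supported.
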